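# CONDITIONAL FRONTIER ESTIMATORS UNDER CONTAMINATION: LOWER BOUNDS AND OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The order-$m$, order-$\alpha$ and extreme-value estimators of a monotone production frontier at an input level $x$ use only the outputs of the firms with $X\le x$. We determine how robust an estimator with this property can be. The model has $d$ inputs, a bounded monotone frontier, a joint density bounded away from zero and infinity on the production set, and a proportion $\varepsilon$ of gross errors. Risk is the worst-case integrated absolute error. Any such estimator with risk at most $\delta$ on clean data has risk at least of order $\min(1,\varepsilon^2/\delta^{2d})$ under contamination. For each $\delta\ge n^{-1/(d+1)}$, an explicit estimator has risk $O(\delta+\varepsilon^2/\delta^{2d})$ for all $\varepsilon$ at once. The optimal rate in the class is therefore $n^{-1/(d+1)}+\varepsilon^{2/(2d+1)}$. With one input the contamination term is $\varepsilon^{2/3}$. By comparison, order-$m$ and order-$\alpha$ frontiers with nonrandom orders incur at least $\varepsilon^{1/3}$ and $\varepsilon^{1/2}$, and unrestricted estimators attain $\varepsilon$.

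**Key words and phrases:** Gross-error model, maximum bias, minimax lower bound, monotone boundary, partial frontier, productivity analysis.

## 1. Introduction

Let $X\in U=[0,1]^d$ be the inputs of a firm and $Y$ its output. Let $\Psi=\{(x,y)\mid x\in U,\ 0\le y\le\varphi(x)\}$ be the production set. Vectors are compared componentwise and $|\cdot|$, applied to a set, is Lebesgue measure. We fix constants $0<a\le2$ and $b\ge4$, and denote by $\mathcal P$ the class of laws $P$ of $(X,Y)$ such that

**H1.** $\varphi:U\to[0,1]$ is Borel and nondecreasing;

**H2.** $P$ has a density that lies in $[a,b]$ on $\Psi$ and is zero elsewhere.

A density that jumps at the frontier is the standard setting for the free disposal hull (FDH) estimator $\max\{Y_i\mid X_i\le x\}$ of Deprins, Simar and Tulkens (1984). Its rate is then $n^{-1/(d+1)}$ (Korostelev, Simar and Tsybakov (1995), Park, Simar and Weiner (2000)). One wrong record can ruin the FDH, and a large literature has sought to remedy this.

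Most remedies start from the conditional distribution $F(y|x)=P(Y\le y\mid X\le x)$, whose right endpoint is the frontier. Cazals, Florens and Simar (2002) replace the endpoint by the expected maximum of $m$ draws. Aragon, Daouia and Thomas-Agnan (2005) replace it by a quantile of order $\alpha$. Daouia, Florens and Simar (2010, 2012) extrapolate from these partial frontiers by extreme-value methods. Daouia, Simar and Wilson (2017) and Daouia, Florens and Simar (2021) gain further robustness by working with the variable $Y1(X\le x)$.

These proposals have a common form. Put $Y_i^x=Y_i$ if $X_i\le x$, and $Y_i^x=-1$ otherwise. We call an estimator *conditional* if

$$\widehat\varphi(x)=T_n(x;Y_1^x,\dots,Y_n^x)\tag{1.1}$$

for some Borel function $T_n$. Thus $\widehat\varphi(x)$ may depend in any way on $x$, on the number $n_x$ of firms with $X_i\le x$, and on their outputs. Tuning parameters selected from this information are allowed.

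The robustness theory of such estimators begins with Daouia and Ruiz-Gazen (2006). For $d=1$, they show that the gross-error sensitivity of the order-$m$ frontier diverges with $m$. That of the order-$\alpha$ frontier stays bounded as $\alpha\to1$, provided $F(\cdot|x)$ has a positive continuous density up to its endpoint. This proviso already fails for the uniform law under $\varphi(x)=x$, which they examine numerically. Daouia and Gijbels (2011) obtain breakdown points for the two families, and Daouia and Laurent (2026) review the current theory. These results concern particular estimators. To our knowledge, no bound is available on what the class (1.1) as a whole can achieve under contamination.

We measure robustness by the maximal risk

$$R_n(\varepsilon)=\sup_{P\in\mathcal P}\ \sup_Q\ E\int_U|\widehat\varphi(x)-\varphi(x)|\,dx,\qquad 0\le\varepsilon\le1.$$

Here the sample consists of $n$ independent draws from $(1-\varepsilon)P+\varepsilon Q$, and $Q$ is any law on $\mathbb R_+^{d+1}$. Estimators are truncated to $[0,1]$, which can only help them. The function $R_n$ is nondecreasing, and $R_n(0)$ is the risk on clean data. We also allow $n=\infty$. Then (1.1) stands for a Borel functional of $x$ and of the law of $Y^x$, and $R_\infty$ is its maximum bias.

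Lower bounds under contamination usually come from two models whose contaminated laws coincide (Donoho and Liu (1988), He and Simpson (1993), Chen, Gao and Ren (2018)). Such bounds apply to all estimators, and here they cannot exceed the order $\varepsilon$. We instead pair a clean law with contaminated laws that change with $x$, and average over a random staircase frontier. The resulting inequality is in the spirit of the constrained risk bounds of Brown and Low (1996) and Liu and Gao (2019). Cai (2008) studies a different cost of not pooling information, for coordinatewise rules in Gaussian sequence models.

Section 2 shows that $R_n(0)\le\delta$ forces $R_n(\varepsilon)\ge c\min(1,\varepsilon^2/\delta^{2d})$ for every conditional estimator. Section 3 constructs a conditional estimator that matches this bound, and derives the optimal rate. Section 4 shows that this rate lies strictly between those of the usual partial frontiers and that of unrestricted estimators. Throughout, $c$ and $C$ are positive constants that depend only on $d,a,b$ and may change from line to line.

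## 2. Accuracy and Maximum Bias: Lower Bounds

**Theorem 2.0.1.** *Let $1\le n\le\infty$ and $\delta>0$. If a conditional estimator satisfies $R_n(0)\le\delta$, then*

$$R_n(\varepsilon)\ge c\,\min\Big\{1,\frac{\varepsilon^2}{\delta^{2d}}\Big\}\qquad\text{for all }0<\varepsilon\le1.$$

*In particular, a conditional functional that is Fisher consistent on $\mathcal P$ has maximum bias at least $c$ for every $\varepsilon>0$.*

The idea is as follows. Just after a step of the frontier, only a few firms with $X\le x$ produce at the new level. Their outputs can be imitated by outliers added to a frontier that has no such step. An estimator that discards these outputs loses a little at every step of a clean staircase. An estimator that trusts them is wrong along a whole tread of a contaminated one.

**Lemma 2.1.** *Let $J$ be a positive multiple of $d$, let $w=1/(4J)$, and let $0<r,h\le w/8$. If $3h(2dr)^d\le\varepsilon\le1/4$, then every conditional estimator satisfies*

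$$\frac wr\,R_n(0)+\frac1{4w}\,R_n(\varepsilon)\ge\frac{4^{-d}h}2.\tag{2.1}$$

**Proof.** Write $\bar x$ for the mean of the coordinates of $x$, and put $B=[1/4,1/2]^d$. For $1\le j\le J$ let

$$D_j=[1/4+(j-1)w,\ 1/4+jw),$$

and let $B_j$ be the set of $x\in B$ for which $\bar x$ lies in the right half of $D_j$. When $x_1$ runs through $[1/4,1/2]$ with the other coordinates fixed, $\bar x$ runs through an interval of length $(J/d)w$, a multiple of $w$. Hence $\sum_j|B_j|=4^{-d}/2$.

*The frontiers.* Let $\Lambda(z)=\min(1,z_+/r)$. For $t\in D_1\times\dots\times D_J$, $0\le j\le J$ and $v\in[9/32,3/8]$, define

$$\varphi_{t,j,v}(u)=\frac14+h\sum_{l\le j}\Lambda(\bar u-t_l)+\gamma\,(2u_1-1)_+,$$

where $\gamma$ is chosen so that $\int_U\varphi_{t,j,v}=v$. The sum of the first two terms lies in $[1/4,9/32]$, and $\int_U(2u_1-1)_+du=1/4$. So $\gamma\in[0,1/2]$, and the uniform law under this frontier belongs to $\mathcal P$. The last term vanishes whenever $u\le x\in B$.

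*The laws.* Let $P_t$ be uniform under $\varphi_{t,J,3/8}$, and let $P'_{t,j}$ be uniform under $\varphi_{t,j-1,3(1-\varepsilon)/8}$. Both $P_t$ and $(1-\varepsilon)P'_{t,j}$ have density $8/3$ on their production sets. Put $y_j=1/4+(j-1)h$. For $\rho\in[r,2r]$ define a measure on the output axis by

$$\nu_{j,\rho}(A)=\tfrac83\,\big|\{(z,y)\in\mathbb R_+^d\times A\mid 0<y-y_j\le h\Lambda(\rho-\bar z)\}\big|.$$

On this set every $z_i$ is less than $2dr$, so the total mass of $\nu_{j,\rho}$ is at most $3h(2dr)^d\le\varepsilon$. Let $\varepsilon Q_{j,\rho}$ place $\nu_{j,\rho}$ on the line $X=0$, and its remaining mass at $X=(1,\dots,1)$, $Y=0$. Set

$$G_{t,j,\rho}=(1-\varepsilon)P'_{t,j}+\varepsilon Q_{j,\rho}.$$

This law depends on $t$ only through $t_1,\dots,t_{j-1}$.

*The pairing.* Take $x\in B_j$ and $\rho\in[r,2r]$. Then $\bar x-\rho$ lies in $D_j$, at distance at least $r$ from its left end. Suppose that $t_j=\bar x-\rho$.

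On $\{u\le x\}$ the steps $l>j$ have not started, and the steps $l<j$ are complete wherever $\bar u\ge t_j$. Over $\{u\le x\}$, the production set of $P_t$ is therefore the disjoint union of that of $P'_{t,j}$ and of

$$\{(u,y)\mid 0\le u\le x,\ 0<y-y_j\le h\Lambda(\bar u-t_j)\}.$$

Substitute $u=x-z$. The constraint $u\ge0$ is automatic because $2dr\le1/4$. So the output marginal of $P_t$ on the last set is exactly $\nu_{j,\rho}$. It follows that $Y^x$ has the same law under $P_t$ and under $G_{t,j,\rho}$, and so does $\widehat\varphi(x)$.

The two true frontiers at $x$ equal $y_j+h$ and $y_j$. Let $L(t,x)$ and $L'_j(t,\rho,x)$ be the mean absolute errors at $x$ under the two laws. Then

$$L(t,x)+L'_j(t,\rho,x)\ge h\qquad\text{when }t_j=\bar x-\rho.\tag{2.2}$$

*Averaging.* Let the $t_l$ be independent and uniform on the $D_l$. For $x\in B_j$, keep only the values $t_j\in[\bar x-2r,\bar x-r]$. Since $L'_j$ does not depend on $t_j$, (2.2) gives

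$$R_n(0)\ge\sum_j\int_{B_j}E_tL(t,x)\,dx\ge\frac1w\sum_j\int_r^{2r}\Big(h|B_j|-E_t\int_{B_j}L'_j(t,\rho,x)\,dx\Big)d\rho.$$

For fixed $(t,j,\rho)$, the innermost integral refers to a single contaminated law, so it is at most $R_n(\varepsilon)$. Hence $R_n(0)\ge(r/w)\{4^{-d}h/2-JR_n(\varepsilon)\}$, which is (2.1). $\square$

**Proof of Theorem 2.0.1.** By monotonicity we may assume $\varepsilon\le1/4$. Put $c_0=4^{-d}/32$ and $c_1=c_0/(16d)^2$. With $h=w/8$, inequality (2.1) reads

$$\frac{R_n(0)}r+\frac{R_n(\varepsilon)}{4w^2}\ge2c_0.\tag{2.3}$$

If $R_n(\varepsilon)\ge c_1$ there is nothing to prove. Otherwise take any $R$ with $R_n(\varepsilon)<R\le c_1$. Consecutive admissible values of $w$ differ by a factor of at most two, so we can choose

$$\sqrt{R/c_0}\le w\le2\sqrt{R/c_0},\qquad r=\min(\delta,R)/c_0.$$

Then $w\le1/8$ and $r\le w^2\le w/8$. Since $R_n(0)\le\min(\delta,R)$, the left side of (2.3) is at most $5c_0/4$. So the hypothesis $3h(2dr)^d\le\varepsilon$ of the lemma must fail, which gives $\varepsilon\le C\sqrt R\,\delta^d$. Now let $R$ decrease to $R_n(\varepsilon)$. The last assertion of the theorem follows on letting $\delta\to0$. $\square$

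Only uniform laws were used in this proof. Moreover, at the paired points with $\rho>r$, both clean conditional densities have a positive left limit at the frontier. Positivity at the endpoint, which keeps the influence function of extreme quantiles bounded, therefore does not remove the obstruction. A polynomial loss also remains if steep frontiers are excluded.

**Theorem 2.0.2.** *Let $R_n^{L}(\varepsilon)$ be the maximal risk when $\mathcal P$ is restricted to frontiers that are $3$-Lipschitz for the maximum norm. For $1\le n\le\infty$, every conditional estimator satisfies $R_n^L(\varepsilon)\ge c\,\varepsilon^{3/(2d+2)}$.*

**Proof.** Take $r=h$ in Lemma 2.1. Each step has slope one, at most two steps overlap, and $2\gamma\le1$. All frontiers in the construction are thus $3$-Lipschitz, and (2.1) holds for $R_n^L$.

For small $\varepsilon$, define $h$ by $3(2d)^dh^{d+1}=\varepsilon$ and choose an admissible $w\in[\sqrt h,2\sqrt h]$. Since $R_n^L(0)\le R_n^L(\varepsilon)$, we obtain $R_n^L(\varepsilon)\ge ch^{3/2}$. Larger $\varepsilon$ are covered by monotonicity. $\square$

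## 3. Attaining the Bound: An Optimal Conditional Estimator

Let $K$ be an integer with $1\le K\le n^{1/(d+1)}$. Put $\delta=1/K$ and $\lambda=n\delta^{d+1}\ge1$. We form the histogram

$$M_k(x)=\lambda^{-1}\#\{i\mid X_i\le x,\ (k-1)\delta<Y_i\le k\delta\},\qquad1\le k\le K,$$

and set $M_0(x)=K^d$. Level $k\ge1$ is *accepted* at $x$ if

$$M_l(x)\le(k-l)^d\,M_k(x)^{2d}\qquad\text{for all }0\le l<k.\tag{3.1}$$

Write $\sigma_k(x)=1$ in this case and $\sigma_k(x)=0$ otherwise. Taking $l=0$ shows that an accepted level has $M_k(x)\ge1$. The estimator is

$$\widetilde\varphi_K(x)=\delta\,\widehat k(x),\qquad\widehat k(x)=\min\ \operatorname*{argmax}_{0\le k\le K}\ \sum_{l=1}^k\{2\sigma_l(x)-1\}.\tag{3.2}$$

It is conditional, and it does not use $a$, $b$ or $\varepsilon$.

The cumulative sum in (3.2) is the usual change-point device of boundary estimation (see Korostelev and Tsybakov (1993)). The new ingredient is (3.1). A quantile trims the same amount whatever the shape of the tail. Rule (3.1) asks for more evidence when a thin level sits just above a heavily populated one. We will see that monotonicity makes this configuration rare in clean data.

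**Theorem 3.0.3.** *Under H1 and H2, for $1\le K\le n^{1/(d+1)}$ and $\delta=1/K$, the estimator $\widetilde\varphi_K$ satisfies*

$$R_n(\varepsilon)\le C\Big(\delta+\frac{\varepsilon^2}{\delta^{2d}}\Big)\qquad\text{for all }0\le\varepsilon\le1.$$

To prove this, we condition on which observations come from $Q$ and on their values. Let $S$ be their number and $s=S/\lambda$. The other $n-S$ observations are independent with law $P$. We will show that, conditionally,

$$E\int_U|\widetilde\varphi_K-\varphi|\le C(\delta+\delta^2s^2).\tag{3.3}$$

This is trivial if $K=1$ or $s>K$. So assume $K\ge2$ and $s\le K$, whence $S\le n\delta^d\le n/2$.

For $1\le k\le K$, let $\lambda m_k$ be the number of outliers with output in $((k-1)\delta,k\delta]$, so that $\sum_{k\ge1}m_k\le s$. Put $m_0=K$. Let $N_k(x)$ be the contribution of the clean observations to $M_k(x)$. Then $N_k\le M_k\le N_k+m_k$ for $k\ge1$. Define, for $0\le k\le K$,

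$$A_k=\{x\in U\mid\varphi(x)\ge k\delta\},\qquad V_k(x)=K^d\,|A_k\cap[0,x]|.$$

The variable $\lambda N_k(x)$ is binomial, and H2 gives $aV_k(x)/2\le EN_k(x)\le bV_{k-1}(x)$.

We use two Chernoff bounds for a binomial variable $Z$ with mean $\mu$. They are $\Pr(Z\le\mu/2)\le e^{-\mu/8}$, and $\Pr(Z\ge u)\le2^{-u}$ for $u\ge6\mu$. The first yields

$$\Pr\{N_k(x)\le aV_k(x)/4\}\le e^{-aV_k(x)/16}.\tag{3.4}$$

Two geometric lemmas are needed.

**Lemma 3.1.** *For $\eta\in\mathbb R_+^d$ and $v>0$,*

$$|\{x\in A_k\mid x-\eta\notin A_k\}|\le\sum_i\eta_i,\qquad|\{x\in A_k\mid V_k(x)\le v\}|\le d\,\delta\,v^{1/d}.$$

**Proof.** By H1, $A_k$ meets each line parallel to a coordinate axis in an interval. This proves the first bound when $\eta$ has one nonzero coordinate. The general case follows by changing one coordinate at a time.

If $x$ and $x-\eta$ both belong to $A_k$, then so does the box between them, and $V_k(x)\ge K^d\prod_i\eta_i$. Letting each $\eta_i$ decrease to $\delta v^{1/d}$ gives the second bound. $\square$

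The next lemma controls how often a thin level lies above a heavy one. Let $e_i$ be the $i$th unit vector. For $x\in A_k$ and $0\le l\le k$, put

$$\ell_{l,i}(x)=K\sup\{u\ge0\mid x-ue_i\in A_l\}.$$

By H1, $A_l\cap[0,x]$ lies in a box with sides $\delta\ell_{l,i}(x)$, so

$$V_l(x)\le\prod_{i=1}^d\ell_{l,i}(x).\tag{3.5}$$

For $k\ge1$ and $x\in A_k$, define

$$H_{k,0}=\max_{0\le l<k}\frac{m_l}{k-l},\qquad H_{k,i}(x)=\max_{0\le l<k}\frac{\ell_{l,i}(x)}{k-l}\quad(1\le i\le d),$$

and let $H_k(x)$ be the largest of these $d+1$ numbers. Since $m_0=K$, we have $H_k(x)\ge H_{k,0}\ge1$.

**Lemma 3.2.** *For $t\ge1$,*

$$\sum_{k=1}^K\big|\{x\in A_k\mid V_k(x)\le t\sqrt{H_k(x)}\}\big|\le Ct^3.$$

**Proof.** It suffices to prove the bound with $H_{k,i}$ in place of $H_k$, for each $0\le i\le d$.

First let $i=0$. For each $l$, at most $m_l/z$ indices $k>l$ satisfy $m_l/(k-l)>z$. Since $\sum_{l\ge0}m_l\le2K$, we get $\#\{k\mid H_{k,0}>z\}\le2K/z$. Therefore

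$$\delta\sum_k\sqrt{H_{k,0}}\le1+\int_1^\infty2u^{-2}du=3.$$

By Lemma 3.1, the required sum is at most $3dt$.

Now let $i\ge1$ and put $z_0=(4t)^4$. The points of the set with $H_{k,i}<z_0$ have $V_k\le16t^3$. By Lemma 3.1 they contribute at most $16dt^3$ in total. The other points lie in one of the sets

$$E_{k,z}=\{x\in A_k\mid H_{k,i}(x)\ge z,\ V_k(x)\le t\sqrt{2z}\},\qquad z=z_0,2z_0,4z_0,\dots$$

Fix $z$. Choose $\eta_i=2tz^{3/4}\delta$, and $\eta_{i'}=z^{-1/(4d)}\delta$ for $i'\ne i$. Then $K^d\prod_{i'}\eta_{i'}\ge2t\sqrt z>t\sqrt{2z}$. Hence $x-\eta\notin A_k$ for every $x\in E_{k,z}$. We split $E_{k,z}$ in two.

(a) Suppose $x-\eta_ie_i\in A_k$. This point leaves $A_k$ under the shift in the remaining coordinates. By Lemma 3.1, such $x$ have measure at most $(d-1)\delta z^{-1/(4d)}$. The sum over $k$ is at most $(d-1)z^{-1/(4d)}$.

(b) Suppose $x-\eta_ie_i\notin A_k$. Then $\ell_{k,i}(x)\le2tz^{3/4}\le z/2$. Fix a line in direction $e_i$. Let $\psi_l$ be the infimum of the $i$th coordinate on its intersection with $A_l$, with $\psi_l=1$ if the intersection is empty. Then $0=\psi_0\le\dots\le\psi_K\le1$, and $\ell_{l,i}(x)=K(x_i-\psi_l)$ for $l\le k$ and $x\in A_k$ on the line. If the line contains a point of type (b) for level $k$, then $H_{k,i}(x)\ge z$ gives an $l<k$ with

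$$K(\psi_k-\psi_l)\ge z(k-l)-z/2\ge z(k-l)/2.$$

Call $k$ *steep* if $K(\psi_k-\psi_l)\ge z(k-l)/2$ for some $l<k$.

We count steep indices by the covering argument of the one-sided Hardy–Littlewood inequality. Select the largest steep $k$ together with its $l$, then the largest steep index not exceeding $l$, and so on. The selected intervals $(l,k]$ are disjoint and contain all steep indices. Their total length is at most $(2K/z)\sum(\psi_k-\psi_l)\le2K/z$.

For each steep $k$, the points of type (b) occupy length at most $\eta_i$ on the line. Integrating over lines, the sum over $k$ of their measures is at most $(2K/z)\eta_i=4tz^{-1/4}$.

Summing the bounds in (a) and (b) over $z=2^jz_0$ completes the proof. $\square$

**Proof of Theorem 3.0.3.** Let $\kappa(x)=\lfloor K\varphi(x)\rfloor$, so that $x\in A_k$ if and only if $k\le\kappa(x)$. We have

$$|\widetilde\varphi_K-\varphi|\le\delta\,(1+|\widehat k-\kappa|).\tag{3.6}$$

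*Underestimation.* If $\widehat k<\kappa$, then (3.2) shows that at least half of the levels in $(\widehat k,\kappa]$ are rejected. Hence

$$E\int_U(\kappa-\widehat k)_+\le2\sum_{k=1}^K\int_{A_k}\Pr\{\sigma_k(x)=0\}\,dx.$$

Fix $x\in A_k$, and write $H=H_k(x)$ and $\tau=V_k(x)/\sqrt H$. For $1\le l<k$, (3.5) gives

$$EN_l\le bV_{l-1}\le b(k-l+1)^dH^d\le2^db\,(k-l)^dH^d.$$

Suppose $\tau\ge6\cdot2^db$. By the second Chernoff bound, $N_l\le\tau(k-l)^dH^d$ for all $1\le l<k$, except with probability $\sum_{j\ge1}2^{-\tau j}\le2^{1-\tau}$. We also have $m_l\le(k-l)H$ and $M_0\le k^dH^d$. So, outside this exceptional event,

$$M_l\le(\tau+1)(k-l)^dH^d\qquad\text{for all }0\le l<k.$$

By (3.4), $M_k^{2d}\ge(a\tau/4)^{2d}H^d$ except with probability $e^{-a\tau/16}$. When $\tau$ exceeds a constant, these two inequalities imply (3.1). Thus $\Pr\{\sigma_k(x)=0\}\le Ce^{-c\tau}$ for all $\tau$. Grouping the points according to $t-1\le\tau<t$ and applying Lemma 3.2, we get

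$$E\int_U(\kappa-\widehat k)_+\le C\sum_{t\ge1}t^3e^{-c(t-1)}\le C.\tag{3.7}$$

*Overestimation.* Suppose $g=\widehat k(x)-\kappa(x)>0$. At least $g/2$ levels in $(\kappa,\kappa+g]$ are accepted, and at most $g/4$ levels $k\ge1$ have $m_k>4s/g$. So at least $g/4-1$ accepted levels satisfy

$$2\le k-\kappa\le g\qquad\text{and}\qquad m_k\le4s/g.$$

These levels contain no clean observation with $X_i\le x$, and hence $1\le M_k(x)\le m_k$. For each $k\ge1$ with $m_k\ge1$, define

$$j_k=\lfloor4s/m_k\rfloor\ge4,\qquad\Gamma_k=\{x\mid\sigma_k(x)=1,\ 2\le k-\kappa(x)\le j_k\}.$$

We have shown that $(\widehat k-\kappa)_+\le4+4\sum_k1_{\Gamma_k}$. We claim that

$$E|\Gamma_k|\le C\delta\,j_km_k^2.\tag{3.8}$$

If $j_k\ge k$ and $\Gamma_k$ is not empty, (3.1) with $l=0$ gives $K\le km_k^2$. Then $|\Gamma_k|\le1\le\delta j_km_k^2$.

If $j_k<k$, put $l=k-j_k$ and $v=j_k^dm_k^{2d}\ge1$. Every $x\in\Gamma_k$ belongs to $A_l$, and (3.1) gives $N_l(x)\le v$. Separating the points with $V_l(x)\le4v/a$, and using (3.4) and Lemma 3.1,

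$$E|\Gamma_k|\le d\delta(4v/a)^{1/d}+\int_{A_l}e^{-aV_l(x)/16}dx\le C\delta v^{1/d}+d\delta\sum_{t\ge1}t^{1/d}e^{-a(t-1)/16}.$$

This proves (3.8). Since $j_km_k^2\le4sm_k$, summing over $k$ gives

$$E\int_U(\widehat k-\kappa)_+\le4+C\delta s^2.\tag{3.9}$$

Now (3.6), (3.7) and (3.9) give (3.3). Finally, $S$ is binomial with parameters $n$ and $\varepsilon$, so $ES^2\le1+2n^2\varepsilon^2$. Thus $\delta^2Es^2\le\delta^2+2\varepsilon^2/\delta^{2d}$, and the theorem follows. $\square$

The two bounds combine as follows.

**Theorem 3.0.4.** *Under H1 and H2, the following hold.*

1. *For all $n\ge1$ and $0\le\varepsilon\le1$,*
$$c\big(n^{-\frac1{d+1}}+\varepsilon^{\frac2{2d+1}}\big)\le\inf_{\widehat\varphi\ \mathrm{conditional}}R_n(\varepsilon)\le C\big(n^{-\frac1{d+1}}+\varepsilon^{\frac2{2d+1}}\big).$$

2. *With $K=\lfloor n^{1/(d+1)}\rfloor$, the estimator $\widetilde\varphi_K$ has $R_n(\varepsilon_n)=O(n^{-1/(d+1)})$ if $n\varepsilon_n=O(n^{1/(2d+2)})$. It has $R_n(\varepsilon_n)\to0$ if $n\varepsilon_n=o(n^{1/(d+1)})$. For any conditional estimator with $R_n(0)=O(n^{-1/(d+1)})$, each of these conditions is necessary for the corresponding conclusion.*

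**Proof.** For the upper bound in part 1, apply Theorem 3.0.3 with $K=\lfloor\min(n^{1/(d+1)},\varepsilon^{-2/(2d+1)})\rfloor$.

The bound $R_n(0)\ge cn^{-1/(d+1)}$ is classical and holds for all estimators. We recall the argument for our class. Let $q=\lceil(2n)^{1/(d+1)}\rceil$, and divide $U$ into equal cubes indexed by $i\in\{0,\dots,q-1\}^d$. On cube $i$, let

$$\varphi_\omega=\frac14+\frac{i_1+\dots+i_d+\omega_i}{4dq},\qquad\omega_i\in\{0,1\}.$$

The uniform laws under these frontiers belong to $\mathcal P$. Changing one $\omega_i$ moves the frontier by $\Delta=q^{-d-1}/(4d)$ in $L^1$. It moves the law of the sample by at most $4n\Delta\le1/2$ in total variation. Averaging over $\omega$, each cube contributes at least $\Delta/4$ to the risk, so $R_n(0)\ge1/(16dq)$.

Next, Theorem 2.0.1 with $\delta=R_n(\varepsilon)$ gives $R_n(\varepsilon)\ge c\varepsilon^{2/(2d+1)}$. This proves part 1.

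Part 2 follows from Theorems 2.0.1 and 3.0.3. Indeed, when $\delta$ is of order $n^{-1/(d+1)}$, the ratio $\varepsilon^2/\delta^{2d}$ is of order $(n\varepsilon)^2n^{-2/(d+1)}$. $\square$

## 4. Comparison with Other Estimators

In the first two examples, $P$ is uniform under the linear frontier $\varphi(x)=(1+\bar x)/4$. Contamination replaces each output by $1$ with probability $\varepsilon>0$ and leaves the inputs unchanged. For $x\in B=[1/4,1/2]^d$ we have $1/4\le\varphi(x)\le1/2$ and $P(X\le x)\ge c$. If $X\le x$ and $Y>\varphi(x)-t$, then every coordinate of $x-X$ is less than $4dt$. Hence

$$1-F(\varphi(x)-t\,|\,x)\le Ct^{d+1}.\tag{4.1}$$

We show that both kinds of partial frontier satisfy

$$\varepsilon^{-1/(d+1)}R_n(0)+R_n(\varepsilon)\ge c.\tag{4.2}$$

At clean accuracy $\delta$, their risk is therefore of constant order once $\varepsilon\ge C\delta^{d+1}$. The risk of $\widetilde\varphi_K$ remains small until $\varepsilon$ is of order $\delta^d$.

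### 4.1. Example 1

Let $\widehat\varphi(x)$ be the $k$th largest output among the firms with $X_i\le x$, or zero if $n_x<k$. The rank $k\ge1$ may depend on $n$, $\varepsilon$, $x$ and $n_x$. This covers order-$\alpha$ frontiers and their unconditional versions.

Condition on $n_x$, whose law is not affected by the contamination. If $k\le n_x\varepsilon/2$, then $n_x\varepsilon\ge2$. By the first Chernoff bound, at least $k$ of these outputs are replaced with probability at least $1-e^{-1/4}$. The contaminated estimate then equals $1$, and its error is at least $1/2$.

If $k>n_x\varepsilon/2$, take $t\le1/4$. By (4.1) and Markov's inequality, the clean estimate exceeds $\varphi(x)-t$ with probability at most $Ct^{d+1}/\varepsilon$. This is at most $1/2$ for $t=c\varepsilon^{1/(d+1)}$.

Averaging over $n_x$ and integrating over $B$ gives (4.2). In particular, $R_n(\varepsilon)\ge c\varepsilon^{1/(d+1)}$.

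### 4.2. Example 2

The empirical order-$m$ frontier is the expectation, given the data, of the maximum of $m$ draws with replacement. The draws are made from the outputs with $X_i\le x$ or, in the unconditional version, from all $n$ values $Y_i1(X_i\le x)$. We let $m$ depend on $n$, $\varepsilon$, $x$ and $n_x$.

Use the same drawn indices for the clean and the contaminated sample, and call the two maxima $Z$ and $Z'$. Let $D$ be the number of distinct drawn indices with $X_i\le x$, with $Z=Z'=0$ if $D=0$. Given $D\ge1$, the variable $Z$ is the maximum of $D$ independent draws from $F(\cdot|x)$. So (4.1) gives

$$E\{\varphi(x)-Z\mid D\}\ge c(1+D)^{-1/(d+1)}.$$

If any of the $D$ outputs is replaced, then $Z'-Z\ge1/2$. Hence

$$E\{Z'-Z\mid D\}\ge\tfrac12\{1-(1-\varepsilon)^D\}\ge c\min(1,\varepsilon D).$$

The clean risk at $x$ is at least $E\{\varphi(x)-Z\}$. The sum of the clean and contaminated risks at $x$ is at least $E(Z'-Z)$. Splitting according to whether $D\le1/\varepsilon$ gives (4.2). Splitting instead at $D=\varepsilon^{-(d+1)/(d+2)}$ gives $R_n(\varepsilon)\ge c\varepsilon^{1/(d+2)}$.

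### 4.3. Example 3

Without the restriction (1.1), the optimal rate is $n^{-1/(d+1)}+\varepsilon$. We include this only as a benchmark. It follows from the standard ideas of excess mass (Hartigan (1987)) and linewise processing (Korostelev and Tsybakov (1993)).

For the lower bound, let $\varepsilon\le1/2$. The uniform law under $\varphi\equiv1/2$ is an $\varepsilon$-contamination of the uniform law under $\varphi\equiv(1-\varepsilon)/2$. So every estimator has $R_n(\varepsilon)\ge\varepsilon/4$. The term $n^{-1/(d+1)}$ was obtained in the proof of Theorem 3.0.4.

For the upper bound we may assume $an\ge4$. Let $K=\lfloor(an/4)^{1/(d+1)}\rfloor$ and divide $[0,1]^{d+1}$ into cubes of side $1/K$. Arrange them in at most $(d+1)K^d$ chains in the direction $(-1,\dots,-1,1)$. By H1, a chain starts with some number $\kappa$ of cubes contained in $\Psi$, and only the next cube can also meet $\Psi$. Accept a cube if it contains an observation. Retain the first $\widehat k$ cubes of each chain, with $\widehat k$ defined as in (3.2).

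Suppose there are $S\le n/2$ outliers. In a chain containing $S'$ of them, $\widehat k-\kappa\le2(1+S')$. The event $\kappa-\widehat k=g>0$ requires at least half of $g$ specified cubes inside $\Psi$ to be empty. Its probability is at most

$$2^g\exp(-anK^{-d-1}g/4)\le(2/e)^g.$$

The retained set therefore differs from $\Psi$ by expected volume at most $CK^{-d-1}(K^d+S)\le C(n^{-1/(d+1)}+S/n)$. This last bound is trivial when $S>n/2$. Taking $\widehat\varphi(x)$ to be the length of the retained set above $x$ gives $R_n(\varepsilon)\le C(n^{-1/(d+1)}+\varepsilon)$.

Table 1. Effect of contamination on the maximal risk over $\mathcal P$, up to constants. The last column gives the restriction on the expected number of outliers that is needed to keep the rate $n^{-1/(d+1)}$.

| Estimator | Contamination term | Case $d=1$ | $n\varepsilon$ |
|---|---|---|---|
| Order-$m$ (Example 2) | at least $\varepsilon^{1/(d+2)}$ | at least $\varepsilon^{1/3}$ | $o(1)$ |
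| Order-$\alpha$ (Example 1) | at least $\varepsilon^{1/(d+1)}$ | at least $\varepsilon^{1/2}$ | $O(1)$ |
| Best conditional | $\varepsilon^{2/(2d+1)}$ | $\varepsilon^{2/3}$ | $O(n^{1/(2d+2)})$ |
| Best unrestricted | $\varepsilon$ | $\varepsilon$ | $O(n^{d/(d+1)})$ |

## 5. Concluding remarks

A bounded influence function suggests a bias proportional to the amount of contamination. Under H1 and H2, no conditional estimator of the full frontier achieves this uniformly, although unrestricted estimators do. The loss comes from forgetting where, below $x$, the inputs of the comparison firms lie. Within the conditional class, partial frontiers can still be improved by a power of $\varepsilon$. With one input, the estimator (3.2) keeps the FDH rate in the presence of order $n^{1/4}$ outliers, and no conditional estimator tolerates a larger order.

The results concern rates in worst-case integrated error, and we have not optimized the constants. The lower bounds do not cover procedures that combine different input levels, such as data envelopment analysis, the isotonized frontiers of Daouia and Simar (2005), or an order selected from a plot over all $x$. We do not claim that the Lipschitz exponent in Theorem 2.0.2 is sharp. The optimal conditional rates for concave frontiers, and for joint densities that vanish at the frontier, remain to be found.
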